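# Matrix Completion up to Row Order from Two Observations Per Row

Claude

*Autonomous unpublished manuscript*

## Abstract

A rank-$r$ matrix $X\in\mathbb R^{m\times d}$ cannot be completed when each row reveals fewer than $r$ entries. Cao, Liang and Valiant (2023) showed that two random entries per row still suffice to estimate $X^TX$. We show that, for generic column factors, they suffice to estimate $X$ itself up to the order of its rows. For large $d$, this takes no more rows than their rowspace guarantee. The row factors are arbitrary, subject only to boundedness and conditioning.

For every bounded distribution of column factors, we determine exactly which numbers $k\ge2$ of observations per row make such recovery possible: the $k$th secant variety of the column factors must fill $\mathbb R^r$. For column factors with a regular density and $2\le k\le r-4$, we show that the minimax mean squared error is
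$$\frac dm+m^{-2/(2r-k)}+d^{-2k/(r-k)}$$
up to logarithmic factors. Both estimators run in polynomial time for fixed rank.

## 1 Introduction

Completing a rank-$r$ matrix requires at least $r$ observations in each row, and many tall datasets have far fewer. Cao, Liang and Valiant (2023) asked what can be learned in this regime. They proved that two random entries per row suffice to estimate $X^TX$, and hence the rowspace. Knowing $X^TX$ amounts to knowing $X$ up to left multiplication by an orthogonal matrix. It does not reveal whether the rows form clusters, lie on a surface, or look Gaussian. How much of that structure can be recovered?

We show that typically all of it can. From two entries per row we construct a matrix $\hat X$ that is close to $X$ in Frobenius norm after a *permutation* of its rows. Only the row labels are lost, and in general they must be.

Pairs of entries do not usually determine a joint distribution, even at low rank. Split the columns into three equal blocks, and let each row take values $s_1,s_2,s_3\in\{\pm1\}$ on these blocks. Draw the signs uniformly subject to $s_1s_2s_3=1$ in one matrix, and subject to $s_1s_2s_3=-1$ in another. Any two entries of a row have the same law in both matrices. Yet every row of the first differs from every row of the second in at least a third of its entries.

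This example relies on degenerate columns. Write $X_{ij}=\langle u_i,v_j\rangle$. Two entries of row $i$ give the projection of $u_i$ onto the plane spanned by two column factors, and in the example there are only three such planes. When the planes are varied enough, we have a tomography problem with unknown viewing directions. We identify exactly how varied they must be.

The main difficulty is that each column factor must be estimated from about $m/d$ observations, and tomography amplifies errors in the directions. We show that this amplification can be avoided. After one change of basis, each column factor has independent, almost unbiased estimates. Their products are almost unbiased for polynomials in the column factors, so the errors average out across columns before any inversion takes place.

With known directions, identifiability is a classical form of the Cramér–Wold theorem (Cuesta-Albertos et al., 2007). The contributions here are recovery with unknown column factors from $O(d)$ rows, the resulting exact threshold for matrix completion, and the minimax rate jointly in $m$ and $d$.

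## 2 Main Results

**Notation.** The rows of $X,U,V$ are $x_i,u_i,v_j$, and $\Theta=\frac1mX^TX$. We write $B_R$ for the closed ball of radius $R$ about the origin in $\mathbb R^r$, $\mathsf W_p$ for the Wasserstein distance, and $\phi_\mu(\xi)=\int e^{\mathrm i\langle\xi,u\rangle}d\mu(u)$. For a tuple of columns $S=(a_1,\dots,a_k)$ and $t\in\mathbb R^k$, put $V_S^Tt=\sum_lt_lv_{a_l}$.

Let $X=UV^T$ with $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{d\times r}$, both unknown. Independently for each row $i$, we see a uniformly random tuple $S_i$ of $k\ge2$ distinct columns and the entries of the row there. The loss is
$$\operatorname{err}(\hat X,X)=\min_{\Pi}\frac1{md}\|\Pi\hat X-X\|_F^2,$$
where $\Pi$ ranges over $m\times m$ permutation matrices.

Call $X$ **$\sigma$-regular** if $\|X\|_{\max}\le1$ and the $r$th eigenvalue of $\Theta$ is at least $\sigma d$. The same two quantities govern the rowspace bound of Cao et al. A $\sigma$-regular matrix has $\frac1{md}\|X\|_F^2\ge r\sigma$.

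The column factors are drawn i.i.d. from a law $\nu$ on $B_1$ whose support spans $\mathbb R^r$. The row factors are then chosen adversarially, so the minimax risk is
$$\mathcal R(m,d)=\inf_{\hat X}\ \mathbb E_V\sup_{U:\ UV^T\text{ is }\sigma\text{-regular}}\mathbb E\operatorname{err}(\hat X,UV^T).$$
An empty supremum is zero. Define
$$\Sigma_k=\bigcup_{v_1,\dots,v_k\in\operatorname{supp}\nu}\operatorname{span}(v_1,\dots,v_k).$$
Its Zariski closure is the $k$th secant variety of the column factors. Let $k^*(\nu)\le r$ be the least $k$ for which no nonzero polynomial vanishes on $\Sigma_k$. Since $\Sigma_k$ is a cone, it is enough to consider homogeneous polynomials.

**Theorem 2.1 (Exact threshold).** *There is a universal constant $C_0$ such that the following holds for every $\nu$ and every $k\ge2$.*

*(a) Suppose $k\ge k^*(\nu)$, and let $\sigma,\varepsilon\in(0,1)$. If $d\ge d_0(\nu,k,\sigma,\varepsilon)$ and*
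$$m\ge\frac{C_0\,d}{\sigma^2\varepsilon},$$
*then $\mathcal R(m,d)\le\varepsilon r\sigma$. The estimator does not use $\nu$, and it runs in polynomial time for fixed $r,k,\sigma,\varepsilon$.*

*(b) Suppose $k<k^*(\nu)$. There are $c,\sigma_0,d_0>0$ such that $\mathcal R(m,d)\ge c$ whenever $\sigma\le\sigma_0$ and $m\ge d\ge d_0$.*

When $\nu$ has a regular density, we can also determine the rate.

**Theorem 2.2 (Minimax rate).** *Let $2\le k\le r-4$. Suppose that $\nu$ has a bounded density that is bounded below by a positive constant on some ball, and that $\sigma\le\sigma_0(\nu)$. For all $m\ge d\ge d_0$,*
$$c\left[\frac dm+m^{-\frac2{2r-k}}+d^{-\frac{2k}{r-k}}\right]\le\mathcal R(m,d)\le C\left[\frac{d\log m}m+\Big(\frac{\log m}m\Big)^{\frac2{2r-k}}+\Big(\frac{\log d}d\Big)^{\frac{2k}{r-k}}\right].$$
*Here $c,C,d_0$ depend only on $\nu,k,\sigma$. For fixed $\nu,k,\sigma$, the upper bound is attained in polynomial time.*

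Our estimates have entries in $[-1,1]$, so either upper bound controls all Lipschitz statistics of the rows at once.

**Corollary 2.3 (Row statistics).** *For every $F$ with $|F(x)-F(y)|\le\|x-y\|/\sqrt d$, the averages of $F$ over the rows of $\hat X$ and of $X$ differ by at most $\operatorname{err}(\hat X,X)^{1/2}$. Also, for every $p$,*
$$\frac1{d^p}\Big\|\frac1m\sum_i\hat x_i^{\otimes p}-\frac1m\sum_ix_i^{\otimes p}\Big\|_F^2\le p^2\operatorname{err}(\hat X,X).$$

The case $p=2$ is one-sided matrix completion. For $p>k$, we recover a tensor whose typical entry involves more columns than are ever observed together.

Even without a density, general position halves the number of observations needed.

**Corollary 2.4 (General position).** *If $\nu$ gives mass zero to every proper linear subspace, then $k^*(\nu)\le\lceil r/2\rceil$. Equality holds for $v=r^{-1/2}(1,s,\dots,s^{r-1})$ with $s$ uniform on $[0,1]$.*

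### 2.1 Interpreting the bounds

Theorem 2.1(a) gives relative squared error $\varepsilon$ for the whole matrix. Corollary 2.2 of Cao et al. gives relative squared error $\varepsilon$ for the right singular vectors from $O(d\log d/(\sigma^2\varepsilon))$ rows. Our count is the same without the logarithm, and it is $O(r^2d/\varepsilon)$ when $\sigma\asymp1/r$. We do need $d$ to be large. The last term in Theorem 2.2 shows that this is unavoidable.

- **Columns with a density.** Here $k^*=1$, so two observations per row suffice at every rank.
- **Block columns.** If $\nu$ is supported on the standard basis, then $\xi_1\cdots\xi_r$ vanishes on $\Sigma_{r-1}$, so $k^*=r$. The example in the introduction is the case $r=3$.
- **Curves observed at random times.** Suppose each row lists the values of a polynomial of degree less than $r$ at $d$ random times. One curve needs $r$ observations, but the population of curves needs only $\lceil r/2\rceil$ per curve, for $r\ge3$.
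- **Three regimes.** Take $k=2$ in Theorem 2.2 and ignore logarithms. Up to $m=d^{(r-1)/(r-2)}$, the error is $d/m$, the cost of estimating the column factors. It then decays as $m^{-1/(r-1)}$, until it reaches the floor $d^{-4/(r-2)}$.

## 3 Warmup: known column factors

This section is heuristic. Suppose $V$ is known, and let $\mu$ be the empirical law of the $u_i$. If row $i$ is observed on $S$, then for every $t\in\mathbb R^k$ we can compute
$$\exp\Big(\mathrm i\sum_lt_lX_{i,a_l}\Big)=\exp\big(\mathrm i\langle V_S^Tt,u_i\rangle\big).\tag{1}$$
The data therefore describe $\phi_\mu$ on $\Sigma_k$. If two such characteristic functions agree there, every homogeneous Taylor term of their difference vanishes on $\Sigma_k$. This explains $k^*$.

To recover $\mu$ at resolution $1/L$, we need $\phi_\mu$ on $B_L$ with accuracy about $L^{-r/2}$. A random $k$-dimensional span passes near a given frequency of norm $L$ with probability about $L^{-(r-k)}$. Some tuple of columns must do so, and $L^r$ rows must do so. Hence we need
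$$d^kL^{-(r-k)}\gtrsim1,\qquad mL^{-(r-k)}\gtrsim L^r.$$
Solving for $L^{-2}$ gives the last two terms of the rate.

When $V$ is unknown, the frequency $V_S^Tt$ can be located only to within $L\sqrt{d/m}$. Treating this as an arbitrary perturbation would require $m\gtrsim dL^{r+2}$. Our proofs need only $m\gtrsim dL^2$, up to a logarithm.

## 4 Proof sketch

### 4.1 Outline

The upper bounds rest on four facts, stated informally here.

**(a) A pilot basis** (Section A.2). A semidefinite program gives $W\in\mathbb R^{d\times r}$ that is correlated with the rowspace. Although $W$ is crude, $Z=\Theta W/d$ is an *exact* column factor of $X$.

**(b) Replicates** (Section A.3). The rows of $Z$ are linear in $\Theta$, so disjoint batches of data give independent, almost unbiased estimates of them. We evaluate a monomial in $Z$ using a different batch for each factor.

**(c) Coverage** (Section A.5). Every frequency in $B_L$ is close to the spans of many tuples, and no column appears in too many of these tuples.

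**(d) Stability** (Section A.6). Local averages of $\phi_\mu$ determine it stably, even though the averaging points are irregular.

### 4.2 Upper bounds

Facts (a) and (b) give consistent estimates of the linear equations that the moments of $\mu$ satisfy. These equations are nonsingular when $k\ge k^*$, which proves Theorem 2.1(a). For Theorem 2.2, we expand (1) in a Taylor series about each frequency and apply (b) term by term. Fact (c) controls the variance, and (d) turns the local averages into Fourier coefficients.

### 4.3 Lower bounds

Given a polynomial of degree $\ell$ that vanishes on all the observed spans, we construct two row distributions at distance at least $c/\ell$ that produce identical data. This gives Theorem 2.1(b) and, by a dimension count, the last term of Theorem 2.2. The other two terms come from hiding small bumps in the row distribution and small rescalings in the columns.

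## 5 Related Work

**Matrix completion and one-sided recovery.** Guarantees for full completion concern rows with at least $r$ observations (Candès and Recht, 2009; Pimentel-Alarcón et al., 2016). Below that level, Montanari and Sun (2018), Cai et al. (2021), Cao et al. (2023) and Zhang et al. (2026) estimate the rowspace or $X^TX$. These results do not need generic columns, but they recover only second moments.

**Learning populations of parameters.** Li et al. (2015) learn an arbitrary low-dimensional mixture of discrete distributions in transportation distance. Like us, they first find a subspace from pairs. Tian et al. (2017) use moment matching to learn a population of binomial parameters. In both models the observations are noisy, and their number per individual must grow with the desired accuracy. Here it stays fixed and may be far below the rank.

**Tomography and random coefficients.** The polynomial criterion for known projections, and counterexamples built from a differential operator, go back to Bélisle et al. (1997) and Cuesta-Albertos et al. (2007). Lemma A.8 is a quantitative version of that construction. Hoderlein et al. (2010) estimate smooth densities from known random directions, and our middle term has the usual Radon-transform exponent. A recent preprint (arXiv:2612.32456) treats one known direction per sample with an angular gap. Basu and Bresler (2000) study unknown angles in the plane, with entire projections observed.

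**Bias removal.** Using replicates to estimate polynomials of noisy covariates is classical (Hausman et al., 1991), and Koltchinskii and Li (2023) combine Taylor expansion with sample splitting. The use of Grothendieck's inequality to avoid logarithms in sparse problems follows Guédon and Vershynin (2016).

## 6 Conclusion and Future Directions

For generic columns, two entries per row determine a large low-rank matrix approximately up to row order. Our results assume exact low rank and noiseless entries, and the running times are polynomial only for fixed rank. We have not tested the estimators empirically. The logarithmic gaps and the rate for $k\ge r-3$ are left open. It would also be useful to find structural assumptions on the rows that give polynomial dependence on $r$.

## A Proofs

### A.1 Notation and standard tools

Unless called universal, constants $c,C$ and those hidden by $\lesssim$ may depend on $\nu,k,\sigma$, and on $\varepsilon$ in Section A.4. They never depend on $m,d,U$. We assume that $m\ge d$ and that $d$ exceeds such a constant.

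Let $\lambda_0>0$ be the least eigenvalue of $\int vv^Td\nu$. By Hoeffding's inequality, the event
$$\mathcal V=\{\tfrac12\lambda_0I\preceq V^TV/d\preceq I\}$$
has probability at least $1-Ce^{-cd}$. All estimates are clipped to $[-1,1]$, so the loss is at most $4$. If a step of an estimator is undefined, its output is arbitrary.

**(T1) Dyadic transport** (Weed and Bach, 2019, Proposition 1). Let $\mathcal D_j$ partition a fixed cube in $\mathbb R^r$ into $2^{jr}$ equal cubes. For probability measures on that cube and any $J\ge1$,
$$\mathsf W_2^2(\mu,\mu')\lesssim4^{-J}+\|\mu-\mu'\|_{(J)},\qquad\|g\|_{(J)}:=\sum_{j=1}^J4^{-j}\sum_{Q\in\mathcal D_j}|g(Q)|.$$
Let $\mu_n$ be the empirical law of $n$ draws from $\mu$, either i.i.d. or without replacement from a finite population. Then $\operatorname{Var}\mu_n(Q)\le\mu(Q)/n$, so the $j$th inner sum for $\mu_n-\mu$ has mean at most $2^{jr/2}/\sqrt n$. Taking $2^J\asymp n^{1/r}$ gives $\mathbb E\mathsf W_2^2(\mu_n,\mu)\lesssim\beta(n)$. Here $\beta$ is a function decreasing to zero, and $\beta(n)=n^{-2/r}$ for $r\ge5$.

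**(T2) Grothendieck's inequality.** For a real matrix $N$ and unit vectors $p_a,q_b$,
$$\sum N_{ab}\langle p_a,q_b\rangle\le2\max_{s,t\in\{\pm1\}^d}s^TNt.$$

**(T3) Suen's inequality** (Janson, 1998, Theorem 10). Let $Y=\sum_\alpha1_{E_\alpha}$, where each event depends on a subset of a family of independent variables. Write $\alpha\sim\alpha'$ if $\alpha\ne\alpha'$ and their subsets meet. Put $\Delta=\sum_{\alpha\sim\alpha'}\mathbb P(E_\alpha\cap E_{\alpha'})$ and $\Delta'=\max_\alpha\sum_{\alpha'\sim\alpha}\mathbb P(E_{\alpha'})$. For a universal $c>0$,
$$\mathbb P(Y\le\mathbb EY/2)\le\exp\big(-c\min\{\mathbb EY,\ (\mathbb EY)^2/\Delta,\ \mathbb EY/\Delta'\}\big).$$

**(T4) Assouad's lemma.** Suppose that targets indexed by $\{0,1\}^n$ have pairwise distances at least $a$ times their Hamming distances. Suppose also that neighbors give data laws within total variation $1/2$. Then every estimator has expected distance at least $an/8$ from some target.

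**(T5) Trigonometric polynomials** (DeVore and Lorentz, 1993). Degrees refer to each variable, on a fixed $r$-dimensional torus.

- The Jackson kernel is a probability density of degree at most $N$ with second moment $O(N^{-2})$.
- The de la Vallée Poussin kernel is even, has degree at most $2N+1$ and $L^1$ norm at most $3^r$, and reproduces polynomials of degree at most $N$.
- A polynomial $g$ of degree at most $N$ satisfies $\|\nabla g\|_\infty\lesssim N\|g\|_\infty$.

### A.2 The pilot basis

Fix a $\sigma$-regular $X$. For row $i$, let $a(i)$ be its first observed column. Let $b(i)=a(i)$ with probability $1/d$, and otherwise let $b(i)$ be its second observed column. Then $a(i)$ and $b(i)$ are independent and uniform on $[d]$.

Let $D$ be a constant in Theorem 2.1, and let $D=\lceil\log m\rceil$ in Theorem 2.2. Choose disjoint batches of rows uniformly at random: $I_{\rm pil},I_{\rm ev},I_0$ of size $\lfloor m/4\rfloor$, and $I_1,\dots,I_D$ of size $n_1=\lfloor m/(4D)\rfloor$. Put
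$$\Theta_I=\frac1{|I|}\sum_{i\in I}x_ix_i^T,\qquad\gamma=10r\sqrt{\frac{D\log m}m}.$$
Let $Q_X\in\mathbb R^{d\times r}$ be an orthonormal basis of the rowspace. The vectors $Q_X^Tx_i/\sqrt d$ lie in $B_1$. Apply Hoeffding's inequality without replacement to each entry of $Q_X^T\Theta_IQ_X/d$. With probability at least $1-1/m$, this gives
$$\|\Theta_I-\Theta\|_{\rm op}\le\gamma d\quad\text{for every batch }I.\tag{2}$$

**Lemma A.1.** *Condition on batches satisfying (2), with $\gamma\le\sigma/48$. Suppose $m\ge C_0d/\sigma^2$ for a large universal $C_0$. From $I_{\rm pil}$ one can compute in polynomial time a matrix $W\in\mathbb R^{d\times r}$, with rows $w_j$ and $W^TW=dI$, such that with probability at least $1-e^{-d}$,*
$$\max_j\|w_j\|^2\le2/\sigma,\qquad G:=W^T\Theta W/d^2\succeq(\sigma/2)I.\tag{3}$$

*Proof.* Let $\mathcal K=\{x:\|x\|_2\le1,\ \|x\|_\infty^2\le2/(\sigma d)\}$ and $\|N\|_{\mathcal K}=\sup_{x,y\in\mathcal K}x^TNy$. The matrix
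$$\hat\Theta=\frac{d^2}{|I_{\rm pil}|}\sum_{i\in I_{\rm pil}}X_{i,a(i)}X_{i,b(i)}e_{a(i)}e_{b(i)}^T$$
has mean $\Theta_{I_{\rm pil}}$. For $x,y\in\mathcal K$, the quantity $x^T\hat\Theta y$ is an average of independent terms bounded by $2d/\sigma$, with second moments at most $d^2$. By Bernstein's inequality, it deviates from its mean by more than $\sigma d/48$ with probability at most $2e^{-cm\sigma^2}$, where $c$ is universal.

The set $\mathcal K$ has a $1/4$-net in its own norm with at most $9^d$ points, and restricting to the net loses a factor of at most $2$. A union bound and (2) give $\|\hat\Theta-\Theta\|_{\mathcal K}\le\sigma d/16$ with probability at least $1-e^{-d}$.

Let $\|N\|_*$ be the maximum of $\sum N_{ab}\langle p_a,q_b\rangle$ over vectors with $(\|p_a\|)_a\in\mathcal K$ and $(\|q_b\|)_b\in\mathcal K$. This is a semidefinite program. Applying (T2) to the matrix $(N_{ab}\|p_a\|\|q_b\|)$ gives $\|N\|_{\mathcal K}\le\|N\|_*\le2\|N\|_{\mathcal K}$. Let $\tilde\Theta$ minimize $\|\tilde\Theta-\hat\Theta\|_*$ over positive semidefinite matrices with diagonal at most $1$. Since $\Theta$ is feasible,
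$$\|\tilde\Theta-\Theta\|_{\mathcal K}\le2\|\hat\Theta-\Theta\|_*\le\sigma d/4.$$

Suppose $N\succeq0$ has diagonal at most $1$, and $x$ is a unit vector in the span of its eigenvectors with eigenvalues at least $\sigma d/2$. By Cauchy–Schwarz, $x_j^2\le N_{jj}\,x^TN^+x\le2/(\sigma d)$, so $x\in\mathcal K$.

Taking $N=\Theta$ shows that $\tilde\Theta$ has $r$ eigenvalues of size at least $3\sigma d/4$. Taking $N=\tilde\Theta$ then shows that every unit $x$ in its top $r$-dimensional eigenspace lies in $\mathcal K$, and so satisfies $x^T\Theta x\ge\sigma d/2$. Let $W$ be $\sqrt d$ times an orthonormal basis of that eigenspace. ∎

Let $\mathcal E$ be the event that (2) and (3) hold. On $\mathcal E$, define
$$Z=\Theta W/d,\qquad\tilde U=XWG^{-1}/d,\qquad R=2/\sigma.$$
Since $W^TZ=dG$ is invertible, the columns of $Z$ form a basis of the rowspace. It follows that $X=\tilde UZ^T$. The definitions also give
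$$\|z_j\|\le1,\qquad\|\tilde u_i\|\le R,\qquad\tfrac1m\tilde U^T\tilde U=G^{-1}\preceq\tfrac2\sigma I,\qquad\tfrac{\sigma^2}4I\preceq\tfrac1dZ^TZ\preceq I.\tag{4}$$
For the last lower bound, use $\|Zy\|\ge\|W^TZy\|/\sqrt d$. We have $z_j=Av_j$ for an invertible matrix $A$. On $\mathcal V$, (4) gives $\|A\|,\|A^{-1}\|\le C_A$ for a constant $C_A\ge1$.

In Sections A.3–A.7, $\mu$ denotes the empirical law of $(\tilde u_i)_{i\in I_{\rm ev}}$.

### A.3 Replicates of the column factors

For $g=0,\dots,D$, define
$$\hat z_j^g=\frac d{|I_g|}\sum_{i\in I_g:\ a(i)=j}X_{i,a(i)}X_{i,b(i)}w_{b(i)},$$
and let $\hat Z^g$ have these rows. In the next two lemmas we condition on the choice of batches and on the pilot data, and we assume $\mathcal E$. The matrices $\hat Z^g$ are then independent of each other and of the data in $I_{\rm ev}$.

**Lemma A.2.** *The replicates satisfy the following.*

*(a) $\|\mathbb E\hat z_j^g-z_j\|\le\gamma/\sqrt\sigma$.*

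*(b) For fixed tensors $Y_1,\dots,Y_d$ of the same shape,*
$$\mathbb E\Big\|\sum_jY_j\otimes(\hat z_j^g-\mathbb E\hat z_j^g)\Big\|_F^2\le\frac{rd}{|I_g|}\sum_j\|Y_j\|_F^2.$$

*(c) If $m\ge d\log m$, then $\max_j\|\hat z_j^0-z_j\|\lesssim\sqrt{d\log m/m}+\gamma$ with probability at least $1-1/m$.*

*Proof.* (a) The bias is $W^T(\Theta_{I_g}-\Theta)Q_XQ_X^Te_j/d$, and $\|Q_X^Te_j\|^2\le\Theta_{jj}/(\sigma d)\le1/(\sigma d)$.

(b) The uncentered sum is $d/|I_g|$ times a sum of independent terms $X_{i,a(i)}X_{i,b(i)}Y_{a(i)}\otimes w_{b(i)}$. Each term has second moment at most $\frac rd\sum_j\|Y_j\|_F^2$.

(c) Each coordinate of $\hat z_j^0$ is a sum of independent terms of size $O(d/m)$, with total variance $O(d/m)$. Apply Bernstein's inequality, a union bound and (a). ∎

The next lemma is the step that prevents amplification. Its leading error term is smaller than the error in one column by a factor $\sqrt\omega$.

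**Lemma A.3 (Products of replicates).** *Fix $\xi\in\mathbb R^r$ and a finite list of triples $(S,t,h)$ with $\|t\|_1\le T$ and $|h|\le1$. Suppose each column occurs in at most a fraction $\omega$ of the triples. Put $\zeta=Z_S^Tt$ and $\hat\zeta^g=(\hat Z_S^g)^Tt$. Assume that $\|\zeta-\xi\|\le\rho$ and $\mathbb E\|\hat\zeta^g-\xi\|^2\le\rho^2$ for every triple and every $g\ge1$. Then for $1\le p\le D$, with the average taken over the list,*
$$\Big(\mathbb E\Big\|\operatorname{avg}\,h\Big[\bigotimes_{g=1}^p(\hat\zeta^g-\xi)-(\zeta-\xi)^{\otimes p}\Big]\Big\|_F^2\Big)^{1/2}\le p\rho^{p-1}T\Big(\sqrt{\frac{rd\,\omega}{n_1}}+\frac\gamma{\sqrt\sigma}\Big).$$

*Proof.* Replace the factors one at a time. The $g$th difference is
$$\operatorname{avg}\,h\Big[\bigotimes_{g'<g}(\hat\zeta^{g'}-\xi)\otimes(\hat\zeta^g-\zeta)\otimes(\zeta-\xi)^{\otimes(p-g)}\Big].$$
After reordering the tensor factors, it has the form $\sum_jY_j\otimes(\hat z_j^g-z_j)$, with the $Y_j$ independent of $\hat Z^g$.

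Let $\tau_j=\operatorname{avg}\sum_l|t_l|1\{a_l=j\}$. Independence of the batches and Minkowski's inequality give $(\mathbb E\|Y_j\|_F^2)^{1/2}\le\rho^{p-1}\tau_j$. We have $\sum_j\tau_j\le T$ and $\max_j\tau_j\le T\omega$, so $\sum_j\tau_j^2\le T^2\omega$. Bound the centered part by Lemma A.2(b) and the bias by Lemma A.2(a), then sum over $g$. ∎

Given an estimate $\hat\mu$ supported on $B_R$, we form $\hat X$ as follows. Draw the $m$ rows of $\hat U$ independently from $\hat\mu$. Let $\bar Z$ be $\hat Z^0$ with each row projected onto $B_1$. Output $\hat U\bar Z^T$, clipped to $[-1,1]$.

**Lemma A.4 (Reduction).** *This estimate satisfies*
$$\mathbb E\operatorname{err}(\hat X,X)\le\frac{20rd}{\sigma m}+6\,\mathbb E\big[1_{\mathcal E}\mathsf W_2^2(\hat\mu,\mu)\big]+C\big(\beta(m/5)+\gamma^2+\mathbb P(\mathcal E^c)\big).$$

*Proof.* Write $\Pi\hat U\bar Z^T-X=(\Pi\hat U-\tilde U)\bar Z^T+\tilde U(\bar Z-Z)^T$. On $\mathcal E$, (4) gives
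$$\operatorname{err}(\hat X,X)\le2\mathsf W_2^2(\hat\mu_m,\mu_{\rm all})+\frac4{\sigma d}\|\hat Z^0-Z\|_F^2,$$
where $\hat\mu_m$ and $\mu_{\rm all}$ are the empirical laws of the rows of $\hat U$ and $\tilde U$. By Lemma A.2, each row of $\hat Z^0-Z$ has mean square at most $5rd/m+\gamma^2/\sigma$.

For the first term, use the triangle inequality through $\hat\mu$ and $\mu$. Tool (T1) bounds the distance from $\hat\mu_m$ to $\hat\mu$. It also bounds the distance from $\mu$ to $\mu_{\rm all}$, because on $\mathcal E$ the $\tilde u_i$ are images of the fixed points $Q_X^Tx_i/\sqrt d$ under one linear map of norm at most $R$. ∎

### A.4 Proof of Theorem 2.1(a)

The probability measures on $B_R$ form a compact set under $\mathsf W_2$, and they are determined by their moments. Hence there are $p_0$ and $\varepsilon'>0$ such that any two of them whose moment tensors of orders $1,\dots,p_0$ differ by at most $3\varepsilon'$ satisfy $\mathsf W_2^2\le\varepsilon r\sigma/24$. Choose a finite grid in $B_R$ such that rounding to it changes these tensors by at most $\varepsilon'$. Set $D=2p_0$.

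We estimate $M_p=\int u^{\otimes p}d\mu$ for each $p\le p_0$, conditioning as in Section A.3. All limits are as $d\to\infty$, uniformly in $m$ and $U$.

**Moment equations.** For $i\in I_{\rm ev}$, draw $t_i$ uniformly from the unit $\ell_1$ ball of $\mathbb R^k$. Put $\zeta_i=Z_{S_i}^Tt_i$ and $y_i=\langle\zeta_i,\tilde u_i\rangle$. The number $y_i$ is a known combination of observed entries, and $|y_i|\le1$. Let $H=\mathbb E\zeta_i^{\otimes2p}$, viewed as an operator on $p$-tensors. The $\zeta_i$ are i.i.d., so
$$\operatorname{avg}_i\zeta_i^{\otimes2p}-H\to0,\qquad\operatorname{avg}_i\,y_i^p\zeta_i^{\otimes p}-HM_p\to0$$
in mean square. Define $\hat H$ and $\hat Y$ by replacing the $g$th tensor factor $\zeta_i$ in these two averages by $(\hat Z_{S_i}^g)^Tt_i$.

Condition on the evaluation data and the $t_i$. Apply Lemma A.3 with $\xi=0$, $T=1$, and $h=1$ or $h=y_i^p$. Since $d/n_1=O(1)$, we may take $\rho=O(1)$. If $\omega_j$ is the fraction of evaluation rows that contain column $j$, then
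$$\mathbb E\omega^2\le\sum_j\mathbb E\omega_j^2\le k^2/d+k/|I_{\rm ev}|\to0.$$
Thus $\hat H-H\to0$ and $\hat Y-HM_p\to0$ in mean square. This holds even when $m/d$ stays bounded.

**Nonsingularity.** For homogeneous polynomials $P$ of degree $p$, put $q_V(P)=\mathbb E_{S,t}P(V_S^Tt)^2$. By the law of large numbers, this quadratic form converges in probability to
$$q_\nu(P)=\mathbb E_{v_1,\dots,v_k\sim\nu}\,\mathbb E_t\,P\Big(\sum_lt_lv_l\Big)^2.$$
If $q_\nu(P)=0$, then $P$ vanishes on $\Sigma_k$ by continuity and homogeneity. Since $k\ge k^*$, the form $q_\nu$ is positive definite. So, with probability $1-o(1)$ over $V$, the event $\mathcal V$ holds and $q_V\ge q_\nu/2$.

For such $V$ and any symmetric tensor $M$, take $P(x)=\langle M,(Ax)^{\otimes p}\rangle$. Since $\|A^{-1}\|\le C_A$,
$$\langle M,HM\rangle=q_V(P)\ge c\|M\|_F^2.$$

**Conclusion.** Let $\hat M_p$ minimize $\|\hat HM-\hat Y\|_F$ over symmetric tensors with $\|M\|_F\le R^p$. Since $M_p$ is feasible,
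$$c\|\hat M_p-M_p\|_F\le2R^p\|\hat H-H\|_F+2\|\hat Y-HM_p\|_F\to0$$
in probability. Let $\hat\mu$ minimize $\max_{p\le p_0}\|\int u^{\otimes p}d\hat\mu-\hat M_p\|_F$ over probability measures on the grid. With probability $1-o(1)$, its moments are within $3\varepsilon'$ of those of $\mu$. Lemma A.4 gives
$$\mathcal R(m,d)\le(20/C_0+1/4)\,\varepsilon r\sigma+o(1),$$
which suffices if $C_0\ge80$. Every optimization above is a convex program of polynomial size. ∎

### A.5 Coverage

In Sections A.5–A.7 we assume the hypotheses of Theorem 2.2. For a unit vector $\theta$, let $\mathcal F_V(\theta;\kappa,\eta)$ be the set of tuples $S$ of distinct columns for which some $s\in\mathbb R^k$ satisfies
$$\kappa^{-1}\le|s_l|\le\kappa\ \text{ for all }l,\qquad\|V_S^Ts-\theta\|\le\eta.$$

**Lemma A.5.** *There is a constant $\kappa_0$ with the following property. Fix $\kappa\ge\kappa_0$ and $b>0$. Let $1\le L\le(d/\log d)^{k/(r-k)}$ and $q=L^{-(r-k)}$. For large $d$, with probability at least $1-d^{-k}$, the following hold for every unit $\theta$:*

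*(a) $|\mathcal F_V(\theta;\kappa,b/L)|\ge cd^kq$;*

*(b) each column occurs in at most $C(d^{k-1}q+\log^{k-1}d)$ of these tuples.*

*The constants may also depend on $\kappa$ and $b$.*

*Proof.* A $b/(2L)$-net of the sphere has $d^{O(1)}$ points. After changing $b$ by a factor of $2$, it therefore suffices to treat one $\theta$ with failure probability $d^{-C'}$, for any prescribed constant $C'$. Let $\eta=b/L$, and let $E_S$ be the event that $S\in\mathcal F_V(\theta;\kappa,\eta)$.

Condition on all columns except one member of $S$. The event $E_S$ forces that member to lie within $\kappa\eta$ of the span of $\theta$ and the other members. The density is bounded, so
$$\mathbb P(E_S\mid\text{all columns but one member of }S)\le Cq.\tag{5}$$

Next we show that $\mathbb P(E_S)\ge cq$. By monotonicity, assume $b\le1$. Let the density be bounded below on a ball $B$ of radius $\rho_0$. Put $h=\rho_0/(6k)$ and $\kappa_0=2/h$, and take $S=(1,\dots,k)$.

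With probability at least $c$, the vectors $v_2,\dots,v_k$ lie in the concentric ball of radius $\rho_0/2$, and each is at distance at least $c$ from the span of $\theta$ and its predecessors in this list. The parallelepiped
$$\Big\{v_2+\alpha_1\theta+\sum_{l\ge2}\alpha_lv_l:\ \alpha\in[h,2h]^k\Big\}$$
then has $k$-dimensional volume at least $c$. Its $h\eta$-neighborhood lies in $B$ and has volume at least $cq$. If $v_1$ falls in this neighborhood, solving for $\theta$ shows that $E_S$ holds.

For (a), apply (T3) to the increasing tuples. The mean count is of order $d^kq$. By (5), $\Delta\lesssim d^{2k-1}q^2$ and $\Delta'\lesssim d^{k-1}q$. The failure probability is thus at most $\exp(-c\min\{d,d^kq\})$. This is small enough because $d^kq\ge\log^2d$.

For (b), let $N_j$ count the tuples $S\ni j$ for which $E_S$ holds. Expand $\mathbb EN_j^n$ as a sum over sequences of $n$ tuples. Given the earlier tuples, at most $Cn^{k-1}$ choices of the next one use only $j$ and columns already seen. There are at most $kd^{k-1}$ other choices, and each has conditional probability at most $Cq$ by (5). Hence
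$$\mathbb EN_j^n\le(Cd^{k-1}q+Cn^{k-1})^n.$$
Apply Markov's inequality with $n=\lceil(C'+1)\log d\rceil$, and take a union bound over $j$. ∎

### A.6 Stability

For $\delta>0$, let $\mathcal N\subset B_L$ be a $\delta$-net of $B_L$ with a bounded number of points in every unit ball.

**Lemma A.6 (Local averages).** *There is $\delta=\delta(r,R)\in(0,1/8]$ with the following property. For each $\xi\in\mathcal N$, let $\operatorname{avg}_\xi$ denote the average over some finite list of points within $3\delta$ of $\xi$. Let $f=\phi_{\mu'}-\phi_{\mu''}$ for probability measures on $B_R$. If $\|\xi_0\|\le L/2$ and $w(x)=(1+\|x-\xi_0\|)^{-r}$, then*
$$|f(\xi_0)|\le2^{r+1}\max\Big\{L^{-r},\ \max_{\xi\in\mathcal N}w(\xi)|\operatorname{avg}_\xi f|\Big\}.$$

*Proof.* Let $M=\sup_xw(x)|f(x)|\le2$. Take a Schwartz function $\chi$ whose Fourier transform is $1$ on $B_R$, so that $f=f*\chi$. Since $w(x)\le(1+\|x-y\|)^rw(y)$,
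$$w(x)\|\nabla f(x)\|\le C_\chi M,\qquad C_\chi=\int(1+\|y\|)^r\|\nabla\chi(y)\|\,dy.$$

For $\|x\|>L$, we have $w(x)|f(x)|\le2^{r+1}L^{-r}$. For $\|x\|\le L$, choose $\xi\in\mathcal N$ within $\delta$ of $x$. Its averaging points lie within $4\delta\le1$ of $x$, so
$$w(x)|f(x)|\le2^rw(\xi)|\operatorname{avg}_\xi f|+2^{r+2}\delta C_\chi M.$$
Choose $\delta$ so that the last term is at most $M/2$. Take the supremum over $x$ and use $|f(\xi_0)|\le M$. ∎

**Lemma A.7 (From frequencies to transport).** *Let $r\ge5$, let $L$ exceed a constant, and let $\bar\mu$ be a probability measure on a known finite set $\Gamma\subset B_R$. Suppose that for each $\xi\in\frac\pi{2R}\mathbb Z^r\cap B_{L/2}$ we have an estimate with $\mathbb E|\hat\phi(\xi)-\phi_{\bar\mu}(\xi)|^2\lesssim L^{-r}$. Then a convex program gives a probability measure $\hat\mu$ on $\Gamma$ with $\mathbb E\mathsf W_2^2(\hat\mu,\bar\mu)\lesssim L^{-2}$.*

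*Proof.* Rescale by $1/(4R)$ and work on the unit torus. On the rescaled ball, the torus distance equals the Euclidean distance. We have estimates of all Fourier coefficients with $\|n\|_\infty\le N$, for some $N=2^J\asymp L$.

Let $\mathcal J$ be the Jackson kernel of degree $N$. Form $\hat g$ by inserting the estimates into the Fourier series of $\mathcal J*\bar\mu$. Let $\hat\mu$ minimize $\|\mathcal J*\hat\mu-\hat g\|_{(J)}$. By (T1) and (T5),
$$\mathsf W_2^2(\hat\mu,\bar\mu)\lesssim N^{-2}+\|g\|_{(J)},\qquad g=\hat g-\mathcal J*\bar\mu=\sum_{\|n\|_\infty\le N}c_ne^{2\pi\mathrm i\langle n,x\rangle},$$
where $\mathbb E|c_n|^2\lesssim L^{-r}$.

Fix $K=2^j\le N$. The mean of $g$ on the cube $y/K+[0,1/K)^r$ is $\sum_nc_ns_ne^{2\pi\mathrm i\langle n,y\rangle/K}$, where $|s_n|\le\prod_l\min\{1,K/|n_l|\}$. Cauchy–Schwarz and Parseval's identity on $(\mathbb Z/K)^r$ give
$$\sum_{Q\in\mathcal D_j}\Big|\int_Qg\Big|\le\Big(\sum_{a\in(\mathbb Z/K)^r}\Big|\sum_{n\equiv a}c_ns_n\Big|^2\Big)^{1/2}.$$
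In each residue class, $\sum|s_n|\lesssim\log^r(2N/K)$. By Minkowski's inequality, the right side has mean at most $CK^{r/2}L^{-r/2}\log^r(2N/K)$. Since $r>4$,
$$\mathbb E\|g\|_{(J)}\lesssim L^{-r/2}\sum_{K=2^j\le N}K^{r/2-2}\log^r(2N/K)\lesssim L^{-2}.\qquad∎$$

### A.7 Proof of the upper bound in Theorem 2.2

Take $\delta$ from Lemma A.6, and put $\kappa=C_A\kappa_0$. For a sufficiently large constant $C_1$, let $L$ be the largest number satisfying
$$C_1L^2d\log m\le m,\qquad L^{2r-k}\log m\le m,\qquad L^{r-k}\le(d/\log d)^k.\tag{6}$$
We must show that $\mathcal R\lesssim L^{-2}$, so we may assume that $L$ exceeds a large constant. Lemma A.1 then applies. Since $r-k\ge4$ and $\gamma\lesssim\log m/\sqrt m$, (6) implies
$$L^2\le(d/\log d)^{k-1},\qquad L^2\gamma^2\lesssim L^{-r}.\tag{7}$$

**Selecting tuples.** Put $\eta=\delta/L$. Fix $V\in\mathcal V$ for which Lemma A.5 holds with both parameter pairs $(\kappa_0,\delta/C_A^2)$ and $(C_A\kappa,3C_A^2\delta)$. Condition on the batches and on the data in $I_{\rm pil}$ and $I_0$. Assume that $\mathcal E$ holds and that
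$$\max_j\|\hat z_j^0-z_j\|\le\eta/(k\kappa).$$
By Lemmas A.1, A.2(c) and A.5, the excluded events have total probability $O(1/m+d^{-k})=O(L^{-2})$.

For $\xi\in\mathcal N$, write $\xi=\|\xi\|\theta$ with $\theta$ a unit vector. Compute $\mathcal F_\xi=\mathcal F_{\hat Z^0}(\theta;\kappa,2\eta)$. With $\theta'=A^{-1}\theta/\|A^{-1}\theta\|$, we have
$$\mathcal F_V(\theta';\kappa_0,\eta/C_A^2)\subset\mathcal F_\xi\subset\mathcal F_V(\theta';C_A\kappa,3C_A^2\eta).$$
Hence $\mathcal F_\xi$ contains a fraction $q_\xi\gtrsim L^{-(r-k)}$ of all tuples. By Lemma A.5(b) and (7), the fraction of its tuples that contain any one column is at most
$$\omega\lesssim\frac1d+\frac{L^{r-k}\log^{k-1}d}{d^k}\lesssim\frac{L^{r-k-2}}d.\tag{8}$$

For each $S\in\mathcal F_\xi$, choose a witness $s$, and put $t(S)=\|\xi\|s$ and $\zeta_S=Z_S^Tt(S)$. Then $\|t(S)\|_1\le k\kappa L$ and $\|\zeta_S-\xi\|\le3\delta$. Write $\operatorname{avg}_\xi$ for the average over $S\in\mathcal F_\xi$.

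**Estimating a local average.** Let $\Gamma\subset B_R$ be an $L^{-r}$-net, and let $\bar\mu$ be $\mu$ rounded to $\Gamma$. Define
$$y_\xi=\frac1{q_\xi|I_{\rm ev}|}\sum_{i\in I_{\rm ev}:\ S_i\in\mathcal F_\xi}\exp\big(\mathrm i\langle t(S_i),X_{i,S_i}\rangle\big).$$
Its mean is $\operatorname{avg}_\xi\phi_\mu(\zeta_S)$, and its variance is $O(L^{r-k}/m)=O(L^{-r})$. Replacing $\mu$ by $\bar\mu$ changes the mean by $O(L^{1-r})$.

**Estimating the averaging operator.** The points $\zeta_S$ are unknown. Put $\hat\zeta_S^g=(\hat Z_S^g)^Tt(S)$, and define
$$\psi_\xi(u)=e^{\mathrm i\langle\xi,u\rangle}\sum_{p=0}^D\frac{\mathrm i^p}{p!}\operatorname{avg}_\xi\prod_{g=1}^p\langle\hat\zeta_S^g-\xi,u\rangle.$$
By Lemma A.2, (6) and (7),
$$\big(\mathbb E\|\hat\zeta_S^g-\xi\|^2\big)^{1/2}\le3\delta+CL\big(\sqrt{d\log m/m}+\gamma\big)\le1.$$
Apply Lemma A.3 with $\rho=1$ to each term of the series. The omitted Taylor terms sum to at most $\sum_{p>D}R^p/p!\le e^{eR}/m$. Using (6)–(8), we obtain
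$$\mathbb E\sup_{u\in B_R}\Big|\psi_\xi(u)-\operatorname{avg}_\xi e^{\mathrm i\langle\zeta_S,u\rangle}\Big|^2\lesssim\frac{L^2d\,\omega\log m}m+L^2\gamma^2+\frac1{m^2}\lesssim L^{-r}.$$
Consequently, the total error
$$e_\xi=\big|y_\xi-\operatorname{avg}_\xi\phi_{\bar\mu}(\zeta_S)\big|+\sup_{u\in B_R}\big|\psi_\xi(u)-\operatorname{avg}_\xi e^{\mathrm i\langle\zeta_S,u\rangle}\big|$$
satisfies $\mathbb Ee_\xi^2\lesssim L^{-r}$.

**Inversion.** Fix a frequency $\xi_0$ required by Lemma A.7, and take $w$ as in Lemma A.6. Over probability measures $\mu'$ on $\Gamma$, minimize
$$\max_{\xi\in\mathcal N}w(\xi)\Big|y_\xi-\int\psi_\xi\,d\mu'\Big|,$$
and set $\hat\phi(\xi_0)=\phi_{\mu'}(\xi_0)$ for a minimizer $\mu'$.

For any $\mu'$, the quantities $|y_\xi-\int\psi_\xi\,d\mu'|$ and $|\operatorname{avg}_\xi(\phi_{\bar\mu}-\phi_{\mu'})(\zeta_S)|$ differ by at most $e_\xi$. Since $\bar\mu$ is feasible, the minimizer satisfies
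$$\max_\xi w(\xi)\big|\operatorname{avg}_\xi(\phi_{\bar\mu}-\phi_{\mu'})(\zeta_S)\big|\le2\max_\xi w(\xi)e_\xi.$$
Lemma A.6 now gives
$$\mathbb E|\hat\phi(\xi_0)-\phi_{\bar\mu}(\xi_0)|^2\lesssim L^{-2r}+\sum_{\xi\in\mathcal N}w(\xi)^2\,\mathbb Ee_\xi^2\lesssim L^{-r}.$$

Lemma A.7 yields $\hat\mu$ with $\mathbb E\mathsf W_2^2(\hat\mu,\mu)\lesssim L^{-2}$. The remaining terms in Lemma A.4 are $O(d/m+m^{-2/r}+\gamma^2+e^{-d})=O(L^{-2})$.

Testing whether a tuple belongs to $\mathcal F_\xi$ takes $2^k$ convex programs, one for each sign pattern of $s$. The sets $\mathcal N$, $\Gamma$ and $\mathcal F_\xi$ have polynomial size, so the estimator runs in polynomial time. ∎

### A.8 Lower bounds

We draw the $u_i$ i.i.d. from laws $\mu$ on $B_1$ with $\int uu^Td\mu\succeq c_rI$, where $c_r>0$ depends only on $r$. Set $\sigma_0=c_r\lambda_0/4$. On $\mathcal V$, the resulting matrix is $\sigma_0$-regular except with probability $Ce^{-cm}$. Restricting these priors to regular matrices therefore costs at most $Ce^{-cd}$ in risk.

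Let $\rho_\mu$ be the law of $Vu/\sqrt d$ for $u\sim\mu$, and let $\hat\rho$ be the empirical law of the rows of $\hat X/\sqrt d$. On $\mathcal V$, the map $u\mapsto Vu/\sqrt d$ is bi-Lipschitz onto its image. With (T1), this gives
$$\mathsf W_1(\rho_\mu,\rho_{\mu'})\ge c\,\mathsf W_1(\mu,\mu'),\qquad(\mathbb E\operatorname{err})^{1/2}\ge\mathbb E\mathsf W_1(\hat\rho,\rho_\mu)-C\beta(m)^{1/2}.\tag{9}$$

**Lemma A.8 (Indistinguishable row laws).** *Let $P\ne0$ be a real homogeneous polynomial of degree $\ell\ge1$. There are probability measures $\mu_\pm\ge\frac12\operatorname{Unif}(B_1)$ on $B_1$ whose characteristic functions agree on $\{P=0\}$, and which satisfy $\mathsf W_1(\mu_+,\mu_-)\ge c/\ell$.*

*Proof.* Let $\varphi(x)=\prod_l(1+\cos x_l)^{\ell+1}$ on $[-\pi,\pi]^r$, and let $\varphi=0$ elsewhere. This function is $C^{2\ell+1}$. The Fourier transform of $f=P(\partial)\varphi$ is a nonzero constant times $P\hat\varphi$. Hence $f\not\equiv0$, $\int f=0$, and the transform vanishes on $\{P=0\}$. Normalize so that $\|f\|_1=2$. The positive and negative parts $f_\pm$ are then probability densities.

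On the cube, $f$ is a trigonometric polynomial of degree at most $\ell+1$. Let $g$ be the periodic convolution of $\operatorname{sign}f$ with the corresponding de la Vallée Poussin kernel. By (T5), $g$ is $C\ell$-Lipschitz and $\int fg=\int|f|=2$. Thus $\mathsf W_1(f_+,f_-)\ge c/\ell$.

Scale the cube into $B_1$, which preserves the vanishing on the cone $\{P=0\}$. Then mix each measure equally with $\operatorname{Unif}(B_1)$. ∎

If $P$ vanishes on the span of every $k$ column factors, then (1) shows that $\mu_+$ and $\mu_-$ produce the same data law. By (9) and the triangle inequality, under one of them
$$(\mathbb E\operatorname{err})^{1/2}\ge c/\ell-C\beta(m)^{1/2}.\tag{10}$$

**Proof of Theorem 2.1(b).** Apply (10) to a fixed nonzero homogeneous polynomial that vanishes on $\Sigma_k$. ∎

**Proof of the lower bound in Theorem 2.2.** We treat the three terms separately.

*Finitely many spans.* Fix $V\in\mathcal V$. The homogeneous polynomials of degree $\ell$ form a space of dimension at least $\ell^{r-1}/(r-1)!$. Vanishing on the spans of all tuples imposes at most $d^k(\ell+1)^{k-1}$ linear conditions. A nonzero solution therefore exists with $\ell\le Cd^{k/(r-k)}$, and (10) gives
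$$(\mathbb E\operatorname{err})^{1/2}\ge cd^{-k/(r-k)}-Cm^{-1/r}.\tag{11}$$

*Finitely many rows.* Again fix $V\in\mathcal V$. Let $f_0$ be the uniform density on $B_1$. Take a smooth $\Psi\not\equiv0$ supported in $B_1$, with $\int\Psi=0$ and $|\Psi|\le f_0/2$. Pack $n\ge cL^r$ disjoint balls of radius $1/L$, with centers $y_1,\dots,y_n$, into $B_{1/2}$. For $\tau\in\{0,1\}^n$, put
$$f_\tau(x)=f_0(x)+\sum_a\tau_a\Psi(L(x-y_a)).$$
The test function $(f_\tau-f_{\tau'})/L$ is $O(1)$-Lipschitz, so $\mathsf W_1(f_\tau,f_{\tau'})\ge cL^{-r-1}\|\tau-\tau'\|_1$.

Given its tuple, a row's observation is a function of the orthogonal projection of $u_i$ onto a $k$-dimensional subspace. The projected density is at least $c$ on the projection of $B_{1/2}$. Changing one bit changes it by $O(L^{-(r-k)})$ on a subset of volume $O(L^{-k})$. The $\chi^2$ divergence per row is therefore $O(L^{-(2r-k)})$.

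Take $L=Cm^{1/(2r-k)}$ with $C$ large, so that neighbors give data laws within total variation $1/2$. By (T4) and (9), for some $\tau$,
$$(\mathbb E\operatorname{err})^{1/2}\ge cm^{-1/(2r-k)}-Cm^{-1/r}.$$
Since $m^{-1/r}=o(m^{-1/(2r-k)})$, averaging this with (11) gives
$$\mathcal R\gtrsim m^{-2/(2r-k)}+d^{-2k/(r-k)}.\tag{12}$$

*Unknown columns.* Let $\eta=c_1\sqrt{d/m}$ for a small constant $c_1$. Choose a ball $B'$ away from the origin such that $B'$ and $(1+\eta)B'$ lie in the ball where the density is bounded below. This choice can be made independently of $m$ and $d$. We can then generate $v_j\sim\nu$ so that, with a constant probability, column $j$ is *special*, meaning that
$$v_j=(1+\tau_j\eta)v_j^0,\qquad v_j^0\sim\operatorname{Unif}(B'),\quad\tau_j\sim\operatorname{Unif}\{0,1\},$$
with $v_j^0$ and $\tau_j$ independent. Independently of $V$, draw the $u_i$ from a rotation-invariant density $g^2$, where $g$ is smooth and supported in $B_1$. Write $\mathbb Eu_iu_i^T=s^2I$.

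For any matrix $\Lambda$, the squared Hellinger distance between the laws of $u_i$ and $\Lambda u_i$ is at most $C\|\Lambda-I\|^2$. This follows from the smoothness of $g$ when $\|\Lambda-I\|\le1/2$, and it is trivial otherwise.

Fix a special column $j$, and reveal $v_j^0$ and all other column factors. Only rows with $j\in S_i$ depend on $\tau_j$. For such a row, let $h$ be the distance from $v_j^0$ to the span of the other $k-1$ observed factors. Choose $y$ orthogonal to that span, with $\langle y,v_j^0\rangle=1$ and $\|y\|=1/h$.

Changing $\tau_j$ from $0$ to $1$ has the same effect on the observation as replacing $u_i$ by $(I+\eta\,y(v_j^0)^T)u_i$. The row thus contributes at most $C\eta^2/h^2$ to the squared Hellinger distance. We have $\mathbb Eh^{-2}\le C$, because $v_j^0$ is uniform on a ball and the span is independent of it and has codimension at least $3$.

Summing over rows, the mean squared Hellinger distance is at most $Cm\eta^2/d=Cc_1^2$. For small $c_1$, the mean total variation distance is at most $1/2$. Every estimator of $s\|v_j\|$ therefore has mean squared error at least $c\eta^2$.

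Permuting rows preserves column norms, so
$$\operatorname{err}(\hat X,X)\ge\frac1d\sum_j\Big(\frac{\|\hat Xe_j\|}{\sqrt m}-\frac{\|Xe_j\|}{\sqrt m}\Big)^2.$$
Also, $\mathbb E(\|Xe_j\|/\sqrt m-s\|v_j\|)^2\le C/m$. Hence $\mathcal R\ge cd/m-C/m-Ce^{-cd}$. For large $d$, the second term is absorbed by the first, and the third by (12). ∎

### A.9 Proofs of the corollaries

**Corollary 2.3.** Match the rows by an optimal permutation and apply Cauchy–Schwarz. For the tensor bound, telescoping gives $\|x^{\otimes p}-y^{\otimes p}\|_F\le pd^{(p-1)/2}\|x-y\|$ for $x,y\in[-1,1]^d$. ∎

**Corollary 2.4.** The case $r=1$ is trivial. Otherwise, take the Zariski closure of $\operatorname{supp}\nu\setminus\{0\}$ in complex projective space. Some irreducible component $Y$ has positive mass. It lies in no hyperplane, because the real points of a complex hyperplane form a proper real subspace. In particular, $\dim Y\ge1$.

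Palatini's lemma (see Ådlandsvik, 1987) states that the secant varieties $Y=Y_1,Y_2,\dots$ of such a variety satisfy
$$\dim Y_{k+1}\ge\min\{\dim Y_k+2,\ r-1\}.$$
Hence $Y_k$ is the whole space when $2k\ge r$. A homogeneous polynomial that vanishes on $\Sigma_k$ also vanishes on $Y_k$, as one sees by taking Zariski closures in one vector at a time. Thus $k^*\le\lceil r/2\rceil$.

For the stated curve, $\Sigma_k$ lies in a polynomial image of $\mathbb R^{2k}$. When $2k<r$, this image lies in a hypersurface, which gives equality. ∎
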